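# Sharp noise sensitivity of the signed Wasserstein discrepancy for images

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimal transport is used to compare images even when noise dominates their pixels. For Gaussian noise of standard deviation $\sigma$ on an $n\times n$ grid and integer $p>1$, Lager, Mordant and Moscovich placed the expected signed $p$-Wasserstein discrepancy between two noisy copies of an image between the orders $\sigma^{1/p}n^{2/p-1}$ and $(n\sigma)^{1/p}$. We close this gap. For every real $p\ge1$, the worst-case discrepancy is asymptotic to $K_p\sigma^{1/p}n^{2/p-1}\sqrt{\log n}$. We identify $K_p$; for instance, $K_2=(2\pi)^{-1/4}$. Every probability image attains this value when $n^2\sigma\to\infty$. For two different images, possibly with negative pixels, we prove that the noise acts as an explicit deterministic background, up to an error of the same order. This gives the sharp order of the bias in both directions. It also gives the location and depth of the dip that appears when the noise level increases.

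## 1 Introduction

Optimal transport compares two mass distributions by the effort needed to rearrange one into the other. An image becomes such a distribution once its pixel values are read as masses, and the resulting similarity score responds to how far features have moved. This is attractive in cryo-electron microscopy, where similar particles appear shifted or deformed. Such images are also very noisy and contain negative pixels, so one needs to know how much of a measured discrepancy is due to noise.

**Related work.** The closest work is by Lager, Mordant and Moscovich (2026), abbreviated LMM below. They study the signed discrepancy $W_p^\pm$ of Mainini (2012) under zero-sum Gaussian noise. For a probability image $\mu$, an integer $p>1$ and $n$ a power of two, their Theorem 3.5 gives
$$
c_p\,\sigma^{1/p}n^{2/p-1}\le \mathbb E\,W_p^\pm(\mu+\varepsilon_1,\mu+\varepsilon_2)\le\big(4\sqrt{2/\pi}\;n\sigma\big)^{1/p}. \tag{1}
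$$
For $p=1$ their bounds have orders $n\sigma$ and $n\sigma\log n$. For two images and $p>1$ they obtain an upper bound of order $W_1(\mu,\nu)^{1/p}+(n\sigma\log n)^{1/p}$. They leave open the gap in (1) and the sharp size of the two-image bias. They also observe that noise can lower the discrepancy, and attribute this to noise serving as stepping stones. Leeb (2025, 2026) proves noise robustness for other image metrics.

The factor $\sqrt{\log n}$ goes back to the planar matching theorem of Ajtai, Komlós and Tusnády (1984). Ambrosio, Stra and Trevisan (2019) found the quadratic matching constant, following the Poisson equation ansatz of Caracciolo et al. (2014). Armegioiu et al. (2026) found the constant for every $p$. We use these two results to identify $K_p$, and we borrow the smoothing and Lipschitz truncation ideas of Ambrosio et al.

Comparisons between $W_p$ and negative Sobolev norms appear in Peyre (2018) and Ledoux (2017). Bounding a long transport edge by the nearby cost goes back at least to Bouchitté, Jimenez and Rajesh (2007). D'Achille, Mattesini and Trevisan (2026) combine such a bound with a Poincaré inequality to prove concentration for matchings, and our fluctuation bound follows the same pattern.

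**Our contribution.** We show that neither side of (1) has the right order. Theorem 3.2 gives image-dependent bounds for all $n$ and $\sigma$, and Theorem 3.3 replaces (1) by an asymptotic equality. For $p=2$, the interval from $\sqrt\sigma$ to $\sqrt{n\sigma}$ becomes the single value $(2\pi)^{-1/4}\sqrt{\sigma\log n}$.

Theorem 3.4 approximates the discrepancy between any two noisy signed images by a deterministic transport cost. From it we derive the order of the discrepancy under strong noise (Theorem 3.5) and the worst-case bias (Theorem 3.6). The main tool is a weighted stability bound, Proposition 2.1, which takes the place of the missing triangle inequality.

## 2 Signed Wasserstein discrepancies on the pixel grid

**Wasserstein metric.** Let $n\ge2$, and let $G_n$ be the $n\times n$ grid of spacing $1/n$ on the unit torus. An image is a function $G_n\to\mathbb R$, identified with a signed measure. Inner products and norms $\|\cdot\|_q$ use counting measure, and $\bar\xi$ is the average of $\xi$ over the grid. For a random variable, $\|X\|_{(q)}=(\mathbb E|X|^q)^{1/q}$.

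Fix a real $p\ge1$. Positive constants $c,C$ depend only on $p$ and on the exponent $q$, when one is present. We write $\asymp$ for equality up to such constants.

Let $d$ be the Euclidean distance on the torus measured in pixels, so that neighbors are at distance $1$. For $S,T\ge0$ of equal mass, linear programming duality gives
$$
\mathsf W(S,T)^p:=\min_{\Pi}\sum_{x,y}d(x,y)^p\,\Pi(x,y)=\max_{f(x)-g(y)\le d(x,y)^p}\ \langle f,S\rangle-\langle g,T\rangle, \tag{2}
$$
where $\Pi$ ranges over couplings of $S$ and $T$. The Wasserstein metric of the unit torus is $W_p=\mathsf W/n$. By (2), $\mathsf W^p$ is convex in $(S,T)$. Since common mass can stay in place,
$$
\mathsf W(S+b,T+b)\le \mathsf W(S,T)\qquad\text{for every } b\ge0. \tag{3}
$$

**Signed measures.** For images $\mu,\nu$ of equal mass, Mainini's discrepancy is
$$
W_p^\pm(\mu,\nu)=W_p(\mu_++\nu_-,\ \nu_++\mu_-).
$$
It fails the triangle inequality when $p>1$.

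**A stability bound.** Let $\nabla\phi(x)\in\mathbb R^2$ collect the differences of $\phi$ from $x$ to its right and upper neighbors, and let $\nabla^*$ be the adjoint. For $r\ge0$, let $B(x,r)$ be the square of pixels at most $r$ rows and $r$ columns away from $x$. The maximal function $Mh(x)$ is the largest average of $|h|$ over such a square containing $x$.

If $p>1$, fix $\gamma\in(0,1/4)$ with $2(1/2+2\gamma)^p<1$. If $p=1$, take $\gamma=1/8$. For $A\subset G_n$, let $\rho_A(x)$ be the largest integer $r\in[1,n]$ such that
$$
|B(x,r)\setminus A|>\gamma^2r^2/2,
$$
and put $\rho_A(x)=1$ if there is none. Above this scale, $A$ nearly fills the squares around $x$.

**Proposition 2.1.** *Let $S,T\ge0$ have equal mass, and let $A\subset\{S+T>0\}$. For $H:G_n\to[0,\infty)$, set*
$$
U(H)=\langle\rho_A^{\,p-1},H\rangle,\qquad V(H)=\Big(\sum_{x\in A}\frac{MH(x)^p}{(S+T)(x)^{p-1}}\Big)^{1/p}.
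$$

*(a) There is an optimal pair $(f,g)$ in (2) for which $\Lambda=|\nabla f|+|\nabla g|+|g-f|/n$ satisfies, for every such $H$,*
$$
\langle\Lambda,H\rangle\le C\,U(H)+C\,\mathsf W(S,T)^{p-1}V(H).
$$

*(b) Suppose $S',T'\ge0$ satisfy $S-S'=m+\nabla^*J_1$ and $T-T'=m+\nabla^*J_2$, with $m$ constant. Then, for $H=|J_1|+|J_2|+n|m|$,*
$$
\mathsf W(S,T)\le \mathsf W(S',T')+C\,U(H)^{1/p}+C\,V(H).
$$

*(c) If $S+T\ge1/2$ everywhere and $S-T=\nabla^*J$, then $\mathsf W(S,T)\le C(n^{2/p}+\|J\|_p)$.*

The error terms in (b) involve $S$ and $T$ only through their sum. This matters for signed images, where either measure can vanish on a large region even after noise is added. Part (c) is a lattice form of the known Sobolev comparison.

## 3 Theoretical contributions

All proofs are in Appendix A.

### 3.1 Noise model

We use the noise model of LMM.

**Assumption 3.1.** Let $Z_1,Z_2$ be independent arrays of i.i.d. standard Gaussians on $G_n$. Set $\varepsilon_i=\sigma s\,(Z_i-\bar Z_i)$, where $\sigma>0$ and $s^2=n^2/(n^2-1)$.

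Each $\varepsilon_i$ sums to zero and has $\mathcal N(0,\sigma^2)$ entries. Our bounds are expressed through
$$
\tau=\sigma^{1/p}n^{2/p-1},\qquad L=\sqrt{\log n},\qquad a=\sigma+|\mu|+|\nu|.
$$
For each integer $1\le\ell\le n$, split both axes into intervals of at least $\ell$ and fewer than $2\ell$ pixels. We call their products $\ell$-blocks, and let $P_\ell$ be averaging over each block. Put
$$
\vartheta_\ell=\frac1{n^2}\sum_{x}\Big(\frac{\sigma}{P_\ell a(x)}\Big)^{p-1}.
$$
This measures how much of the picture is dark, relative to the noise, at scale $\ell$. Jensen's inequality gives $\vartheta_\ell\le\vartheta_1\le1$. Finally, define
$$
\Delta^{\rm lo}=\tau\Big(L^{1/p}+\max_{2\le\ell\le n}\vartheta_\ell^{1/p}\sqrt{\log\ell}\Big),\qquad
\Delta^{\rm up}=\tau\big(L^{1/p}+\vartheta_1^{1/p}L\big).
$$
For all images, $\tau L^{1/p}\le\Delta^{\rm lo}\le\Delta^{\rm up}\le C\tau L$.

### 3.2 Sharp $W_p$ bounds on a single image

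Here $\nu=\mu$.

**Theorem 3.2.** *For every image $\mu$, every $n\ge2$ and every $\sigma>0$, the discrepancy $W=W_p^\pm(\mu+\varepsilon_1,\mu+\varepsilon_2)$ satisfies*
$$
c\,\Delta^{\rm lo}\le\mathbb EW\le\|W\|_{(p)}\le C\,\Delta^{\rm up}.
$$
*In particular,*
$$
c\,\sigma^{1/p}n^{2/p-1}(\log n)^{1/(2p)}\le\mathbb EW\le C\,\sigma^{1/p}n^{2/p-1}(\log n)^{1/2}. \tag{4}
$$

For $p=1$ the order is therefore $n\sigma\sqrt{\log n}$ for every image. For $p>1$ the upper bound improves (1) by a factor of order $n^{1-1/p}/\sqrt{\log n}$. Section 4.1 shows that probability images attain both ends of (4).

The exact constant uses the following result. If $\hat\mu_N,\hat\nu_N$ are the empirical measures of two independent samples of $N$ i.i.d. uniform points on the unit torus, then
$$
\kappa_p:=\lim_{N\to\infty}\Big(\frac{2\pi N}{\log N}\Big)^{p/2}\,\mathbb E\,W_p^p(\hat\mu_N,\hat\nu_N)\quad\text{exists in }(0,\infty). \tag{5}
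$$
For $p=2$ this is Theorem 1.1 of Ambrosio et al. (2019), and $\kappa_2=1$. For general $p\ge1$ it is Theorem 1.1 of the preprint by Armegioiu et al. (2026). Only the next theorem depends on (5).

**Theorem 3.3.** *Let $\mu_n$ be any images on $G_n$, with any noise levels $\sigma_n>0$. Set*
$$
X_n=\frac{W_p^\pm(\mu_n+\varepsilon_1,\mu_n+\varepsilon_2)}{\sigma_n^{1/p}n^{2/p-1}\sqrt{\log n}},\qquad K_p=\frac1{\sqrt2}\Big(\sqrt{\tfrac2\pi}\,\kappa_p\Big)^{1/p}.
$$
*Then $\limsup_n\|X_n\|_{(p)}\le K_p$. If $\|\mu_n\|_1=o(n^2\sigma_n)$, then $\|X_n-K_p\|_{(q)}\to0$ for every $q\in[1,\infty)$.*

For probability images the last hypothesis reads $n^2\sigma_n\to\infty$. It holds at every fixed noise level, with no regularity assumption on the image.

**Proof sketch.** We average over blocks of side about $\log n$ and couple the block sums of the noise with those of a random matching problem. The two averaged problems then differ by a common background of known sign, so (3) compares them.

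### 3.3 Sharp $W_p$ bounds on two noisy images

Let $\mu,\nu$ have equal mass. Then $W_p^\pm(\mu+\varepsilon_1,\nu+\varepsilon_2)=W_p(S,T)$, where
$$
S=(\mu+\varepsilon_1)_++(\nu+\varepsilon_2)_-,\qquad T=(\nu+\varepsilon_2)_++(\mu+\varepsilon_1)_-. \tag{6}
$$
Let $\psi(t)=\mathbb E(Z-t)_+$ for a standard Gaussian $Z$. Since $\mathbb E(t+Z)_\pm=t_\pm+\psi(|t|)$, we have
$$
\mathbb ES=\mu_++\nu_-+b,\qquad \mathbb ET=\nu_++\mu_-+b,\qquad b=\sigma\psi\Big(\frac{|\mu|}\sigma\Big)+\sigma\psi\Big(\frac{|\nu|}\sigma\Big).
$$
On average, then, the noise adds the same background $b$ to both measures. Define
$$
D=W_p(\mu_++\nu_-+b,\ \nu_++\mu_-+b).
$$

**Theorem 3.4.** *For all images $\mu,\nu$ of equal mass, every $n\ge2$ and every $\sigma>0$, the discrepancy $W=W_p^\pm(\mu+\varepsilon_1,\nu+\varepsilon_2)$ satisfies:*

*(i) $\|W-D\|_{(p)}\le C\Delta^{\rm up}$;*

*(ii) $\mathbb EW\ge c\,\Delta^{\rm lo}$;*

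*(iii) $\|W-\mathbb EW\|_{(q)}\le C\tau$ for every $q\in[1,\infty)$.*

**Proof sketch.** The Poisson equation writes the fluctuations of $S$ and $T$ as divergences of fields of size $\sigma L$, plus a small constant. Proposition 2.1(b), applied in both directions, gives (i). For (ii) we test against Lipschitz functions on blocks, with more weight on dark blocks. For (iii) we bound the gradient of the cost with respect to the noise by Proposition 2.1(a).

When $p=1$ a common background has no effect, so (i) gives $\mathbb E|W-W_1^\pm(\mu,\nu)|\le Cn\sigma\sqrt{\log n}$. When $p>1$ the background matters. To describe its effect we use the negative Sobolev norm of a zero-sum image,
$$
\|\xi\|_{-1,p}=n^{1-2/p}\min\{\|J\|_p:\nabla^*J=\xi\}.
$$
The prefactor makes this the discretization of the usual norm on the unit torus.

**Theorem 3.5.** *Let $p>1$, and let $\mu,\nu$ be images of equal mass. Then*
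$$
\mathbb E\,W_p^\pm(\mu+\varepsilon_1,\nu+\varepsilon_2)\le C\left(\frac{\|\mu-\nu\|_{-1,p}}{(n^2\sigma)^{1-1/p}}+\sigma^{1/p}n^{2/p-1}\sqrt{\log n}\right).
$$
*If $|\mu|,|\nu|\le\sigma$ at every pixel, the reverse inequality holds with $c$ in place of $C$.*

The last theorem answers the question of LMM about the bias, in the worst case over pairs of images.

**Theorem 3.6.** *Let $p>1$, and let $\mu,\nu$ be probability images. Then*
$$
-C\min\{1,n^2\sigma\}^{1/p}\le\mathbb E\,W_p^\pm(\mu+\varepsilon_1,\nu+\varepsilon_2)-W_p(\mu,\nu)\le C\sigma^{1/p}n^{2/p-1}\sqrt{\log n}.
$$
*For every $n$ and $\sigma$, some pair attains the upper bound up to a constant. There are $n_0,c_0>0$, depending only on $p$, such that the same holds for the lower bound whenever $n\ge n_0$ and $\tau L\le c_0$.*

Some restriction on $\tau L$ is necessary. Once it exceeds a large constant, Theorem 3.4(ii) with $\ell=n$ makes the bias positive for every pair.

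## 4 Examples and consequences

### 4.1 Noise scaling across image types

Let $W$ be the discrepancy between two noisy copies of a probability image $\mu$.

**Strong noise.** If $n^2\sigma\ge1$, then $P_na\le3\sigma$ and $\vartheta_n\ge3^{1-p}$. Hence $\mathbb EW\asymp\tau L$ for every $\mu$.

**An object on a blank background.** Suppose that $\mu$ vanishes on a square of side at least $n/2$ pixels, as a point mass does. For $n\ge16$ this square contains an $\ell$-block with $\ell=\lfloor n/8\rfloor$, so $\vartheta_\ell\ge c$. For $n<16$ the two ends of (4) are comparable. Thus $\mathbb EW\asymp\tau L$ at every noise level.

**The uniform image.** If $\mu\equiv n^{-2}$, all the $\vartheta_\ell$ coincide, and Theorem 3.2 gives
$$
\mathbb EW\asymp
\begin{cases}
\sigma^{1/p}n^{2/p-1}(\log n)^{1/(2p)}, & n^2\sigma\le 1/L,\\
n\sigma\sqrt{\log n}, & 1/L\le n^2\sigma\le1,\\
\sigma^{1/p}n^{2/p-1}\sqrt{\log n}, & n^2\sigma\ge1.
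\end{cases}
$$
The first regime attains the lower end of (4). In the second, the growth in $\sigma$ is linear for every $p$.

### 4.2 The decreasing distance phenomenon

Let $p>1$ and $h=\|\mu-\nu\|_{-1,p}$. The first term in Theorem 3.5 decreases with $\sigma$ and the second increases. They balance at
$$
\sigma_*=\frac{h}{n\sqrt{\log n}}.
$$
Suppose that $\sigma_*\ge\sigma_0:=\max\{\|\mu\|_\infty,\|\nu\|_\infty\}$. Then the smallest expected discrepancy over $\sigma\ge\sigma_0$ has order
$$
h^{1/p}\big(\sqrt{\log n}/n\big)^{1-1/p},
$$
and this order is attained at $\sigma_*$.

As an example, take the uniform measures on two separated vertical bands of width $1/4$. Here $\sigma_0\asymp n^{-2}$, and both $h$ and the clean distance have order one. Noise lowers the expected signed $W_2$ discrepancy to order $n^{-1/2}(\log n)^{1/4}$ before raising it again.

For $\sigma\ge\sigma_0$, the expected discrepancy between the two images, divided by that between two copies of one of them, has order $1+\sigma_*/\sigma$. For the bands, $\sigma_*\asymp1/(n\sqrt{\log n})$ for every fixed $p>1$. In this example, a larger exponent changes the noise level at which the ratio becomes bounded by at most a constant factor.

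## 5 Conclusion and future work

We have determined the worst-case noise sensitivity of $W_p^\pm$, including its leading constant, and the worst-case order of its bias. The effect of noise splits into a deterministic background, which lowers the discrepancy, and a remainder of order at most $\sigma^{1/p}n^{2/p-1}\sqrt{\log n}$.

Two limitations remain. Our finite-$n$ constants are not explicit, unlike those in (1). Also, for $p>1$ and images whose bright and dark pixels interleave at fine scales, $\Delta^{\rm lo}$ and $\Delta^{\rm up}$ may differ by a factor of up to order $(\log n)^{(p-1)/(2p)}$. We do not determine the order for each such image.

## References

Ajtai, M., Komlós, J., and Tusnády, G. On optimal matchings. *Combinatorica* 4, 1984.

Ambrosio, L., Stra, F., and Trevisan, D. A PDE approach to a 2-dimensional matching problem. *Probab. Theory Related Fields* 173, 2019. arXiv:1611.04960.

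Armegioiu, V., Goldman, M., Grotto, F., and Trevisan, D. Exact asymptotics for the 2D Euclidean random matching problem. arXiv:2609.08717, 2026.

Bouchitté, G., Jimenez, C., and Rajesh, M. A new $L^\infty$ estimate in optimal mass transport. *Proc. Amer. Math. Soc.* 135, 2007.

Caracciolo, S., Lucibello, C., Parisi, G., and Sicuro, G. Scaling hypothesis for the Euclidean bipartite matching problem. *Phys. Rev. E* 90, 2014.

D'Achille, M., Mattesini, F., and Trevisan, D. Concentration for random Euclidean combinatorial optimization. arXiv:2602.21851, 2026.

Fefferman, C. and Stein, E. M. Some maximal inequalities. *Amer. J. Math.* 93, 1971.

Hajłasz, P. and Koskela, P. Sobolev met Poincaré. *Mem. Amer. Math. Soc.* 145, 2000.

Lager, E., Mordant, G., and Moscovich, A. Quantifying the noise sensitivity of the Wasserstein metric for images. *ICML*, 2026. arXiv:2510.01015.

Ledoux, M. On optimal matching of Gaussian samples. *Zap. Nauchn. Sem. POMI* 457, 2017.

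Leeb, W. On sliced Cramér metrics. arXiv:2508.02678, 2025.

Leeb, W. On the stability of scale-space metrics. arXiv:2606.27605, 2026.

Mainini, E. A description of transport cost for signed measures. *J. Math. Sci.* 181, 2012.

Peyre, R. Comparison between $W_2$ distance and $\dot H^{-1}$ norm, and localization of Wasserstein distance. *ESAIM Control Optim. Calc. Var.* 24, 2018.

Pisier, G. Probabilistic methods in the geometry of Banach spaces. *Lecture Notes in Math.* 1206, 1986.

Rosenthal, H. P. On the subspaces of $L^p$ ($p>2$) spanned by sequences of independent random variables. *Israel J. Math.* 8, 1970.

## Appendix A. Proofs

Dividing all images by $\sigma$ reduces the statements to $\sigma=1$. Except in the proof of Theorem 3.6, we make this reduction and work with $\mathsf W=nW_p$. The unit $\tau$ then corresponds to $n^{2/p}$. For $p>1$ we write $p'=p/(p-1)$.

We use four standard facts, with constants independent of the grid size.

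**(F1) Maximal inequalities** (Fefferman and Stein, 1971). For $q>1$ and $H\ge0$,
$$
\langle(Mh)^q,H\rangle\le C\langle|h|^q,MH\rangle.
$$
In particular, $\|Mh\|_q\le C\|h\|_q$. The usual proof applies on the grid: Vitali's covering lemma gives $\sum_{\{Mh>t\}}H\le Ct^{-1}\langle|h|,MH\rangle$, and Marcinkiewicz interpolation concludes.

**(F2) Poincaré and Sobolev inequalities.** On a rectangle with sides of at most $r$ pixels, the $q$-norm of $\phi$ minus its average is at most $Cr$ times that of $\nabla\phi$, for $q=1,2$. On the two-dimensional discrete torus,
$$
\|\phi-\bar\phi\|_2\le C\|\nabla\phi\|_1,\qquad
|\phi(x)-\phi(y)|\le C\,d(x,y)\big(M|\nabla\phi|(x)+M|\nabla\phi|(y)\big).
$$
The last bound follows from the Poincaré inequality by telescoping (Hajłasz and Koskela, 2000, Theorem 3.2).

**(F3) Gaussian inequalities.** Let $Z,Z'$ be independent standard Gaussian vectors. If $F$ is Lipschitz and vector valued and $\Phi$ is convex, the Maurey–Pisier inequality (Pisier, 1986, Theorem 2.2) states that
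$$
\mathbb E\,\Phi\big(F(Z)-\mathbb EF(Z)\big)\le\mathbb E\,\Phi\big(\tfrac\pi2F'(Z)Z'\big).
$$
For real-valued $F$, it gives $\|F(Z)-\mathbb EF(Z)\|_{(q)}\le C\||F'(Z)|\|_{(q)}$. A real $K$-Lipschitz $F$ also satisfies $\mathbb P(F(Z)-\mathbb EF(Z)>t)\le e^{-t^2/(2K^2)}$.

**(F4) Rosenthal's inequality** (Rosenthal, 1970). For independent centered $X_i$ and $q\ge2$,
$$
\Big\|\sum X_i\Big\|_{(q)}\le C\Big(\sum\mathbb EX_i^2\Big)^{1/2}+C\Big(\sum\mathbb E|X_i|^q\Big)^{1/q}.
$$

### A.1 Proofs of propositions

**Proof of Proposition 2.1.** *Part (a).* If $p=1$, we may take $f=g$ to be $1$-Lipschitz. Then $\Lambda\le2\sqrt2$, and (a) holds without the term involving $V$.

Let $p>1$. Replacing each potential in turn by the transform of the other, we obtain an optimal pair with
$$
f(x)=\min_y\{g(y)+d(x,y)^p\},\qquad g(y)=\max_x\{f(x)-d(x,y)^p\}.
$$
Call $(x,y)$ *tight* if $f(x)-g(y)=d(x,y)^p$, and call $d(x,y)$ its length. Every pixel is the first endpoint of some tight pair and the second endpoint of some tight pair. By the dual constraint, any two tight pairs satisfy
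$$
d(x,y)^p+d(x',y')^p\le d(x,y')^p+d(x',y)^p. \tag{7}
$$

Let $v(x)$ be the smallest length of a tight pair having $x$ as an endpoint. Let $R(x)$ be the largest length of a tight pair having an endpoint within distance $1$ of $x$. An optimal plan $\Pi$ is supported on tight pairs, so
$$
\langle v^p,S+T\rangle=\sum_{x,y}\big(v(x)^p+v(y)^p\big)\Pi(x,y)\le2\,\mathsf W(S,T)^p. \tag{8}
$$

*Step 1: $R$ controls $\Lambda$.* If $x'$ is a neighbor of $x$ and $(x,y)$ is tight, then
$$
f(x')-f(x)\le d(x',y)^p-d(x,y)^p\le p(1+R(x))^{p-1}.
$$
A tight pair starting at $x'$ gives the same bound for $f(x)-f(x')$. The argument for $g$ is symmetric. Next, choose any tight pairs $(z,x)$ and $(x,y)$. Then $g(x)\le f(z)$ and $f(x)\ge g(y)$, so
$$
0\le g(x)-f(x)\le d(z,y)^p\le\min\{2R(x),n\}^p. \tag{9}
$$
Together these bounds give $\Lambda\le C(1+R)^{p-1}$.

*Step 2: $v$ controls $R$.* Fix $x$, and suppose that $R=R(x)\ge\max\{3/\gamma,\rho_A(x)+1\}$. Take a tight pair realizing $R(x)$. Let $O$ be the disc of radius $\gamma R$ about the midpoint of a shortest path between its endpoints on the continuous torus.

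Every pixel $z\in O$ has $v(z)\ge\gamma R$. Otherwise some tight pair would have both endpoints within $2\gamma R$ of the midpoint. Then (7) would give $R^p\le2(1/2+2\gamma)^pR^p<R^p$.

The disc contains at least $(\sqrt2\gamma R-1)^2\ge\gamma^2R^2$ pixels. They all lie in $B(x,R)$, because $1+R/2+\gamma R\le R$. Since $\rho_A(x)<\lfloor R\rfloor\le n$, at most $\gamma^2R^2/2$ of them lie outside $A$. As $|B(x,R)|\le9R^2$, we conclude that
$$
M\big(\mathbf 1_Av^{(p-1)/2}\big)(x)\ge\frac{\gamma^2}{18}(\gamma R)^{(p-1)/2}.
$$
At all remaining pixels, $1+R\le C\rho_A$. Hence, everywhere,
$$
\Lambda\le C\rho_A^{\,p-1}+C\big[M(\mathbf 1_Av^{(p-1)/2})\big]^2.
$$

*Step 3: summation.* By (F1) with $q=2$,
$$
\langle\Lambda,H\rangle\le C\,U(H)+C\sum_{x\in A}v(x)^{p-1}MH(x).
$$
Hölder's inequality bounds the last sum by $\langle v^p,S+T\rangle^{1-1/p}V(H)$. Now (8) proves (a).

*Part (b).* The pair $(f,g)$ is admissible for $(S',T')$. Therefore
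$$
\mathsf W(S,T)^p-\mathsf W(S',T')^p\le\langle\nabla f,J_1\rangle-\langle\nabla g,J_2\rangle+m\langle f-g,1\rangle\le\langle\Lambda,H\rangle.
$$
For nonnegative numbers, $x^p\le y^p+x^{p-1}z$ implies $x\le y+z$: if $x>y$, divide by $x^{p-1}$. Combine this with (a), taking $y^p=\mathsf W(S',T')^p+CU(H)$.

*Part (c).* Apply (b) with $A=G_n$, $S'=T'=T$ and $H=|J|$. Then $\rho_A=1$ and $U(H)=\|J\|_1\le n^2+\|J\|_p^p$. If $p>1$, (F1) gives $V(H)\le C\|J\|_p$. If $p=1$, the term involving $V$ is not needed. ∎

**Proposition A.1.** *Let $S,T$ be given by (6), and let $Z$ be an array of i.i.d. standard Gaussians. For every seminorm $\Psi$ on images and every $q\ge1$,*
$$
\|\Psi(S-\mathbb ES)\|_{(q)}\le4\|\Psi(Z)\|_{(q)}.
$$
*The same bound holds for $T$.*

**Proof.** Each of the two summands of $S$, or of $T$, applies a $1$-Lipschitz function to every coordinate of one $\varepsilon_i$. Let $\xi$ be such a summand minus its expectation. By (F3),
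$$
\|\Psi(\xi)\|_{(q)}\le\tfrac\pi2s\,\big\|\Psi\big(\Theta(Z-\bar Z)\big)\big\|_{(q)},
$$
where $\Theta$ is a diagonal matrix independent of $Z$, with entries in $[-1,1]$.

Condition on $\Theta$. The variable $\bar Z$ is centered and independent of $Z-\bar Z$, so Jensen's inequality lets us replace $Z-\bar Z$ by $Z$. The function $\Theta\mapsto\mathbb E\Psi(\Theta Z)^q$ is convex. It is therefore largest at a matrix of signs, where it equals $\mathbb E\Psi(Z)^q$. Finally, $\pi s/2\le2$. ∎

For an image $\xi$, let $u$ solve $\nabla^*\nabla u=\xi-\bar\xi$, and put $\mathcal J\xi=\nabla u$. Thus $\xi=\bar\xi+\nabla^*\mathcal J\xi$. Write the components as $(\mathcal J\xi)_i(x)=\langle k_{x,i},\xi\rangle$. Each kernel $k_{x,i}$ sums to zero.

**Proposition A.2.** *For every pixel $x$ and every $2\le\ell\le n$,*
$$
\|k_{x,1}\|_2^2+\|k_{x,2}\|_2^2\asymp\log n,\qquad\|(I-P_\ell)k_{x,i}\|_2^2\le C\log\ell.
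$$

**Proof.** Index the Fourier modes by integer vectors $j\in(-n/2,n/2]^2$. The eigenvalues of $\nabla^*\nabla$ are
$$
\lambda_j=4\sin^2(\pi j_1/n)+4\sin^2(\pi j_2/n)\asymp|j|^2/n^2.
$$
For $j\ne0$ we have $\sum_i|\hat k_{x,i}(j)|^2=1/\lambda_j$. By Parseval's identity, the first quantity equals $n^{-2}\sum_{j\ne0}\lambda_j^{-1}\asymp\log n$.

Split $k_{x,i}=k'+k''$, where $k'$ contains the modes with $|j|\le n/\ell$. Then
$$
\|k''\|_2^2\le C\sum_{n/\ell<|j|\le n}|j|^{-2}\le C\log\ell,\qquad
\|\nabla k'\|_2^2\le n^{-2}\#\{0<|j|\le n/\ell\}\le C\ell^{-2}.
$$
The Poincaré inequality on each block gives $\|(I-P_\ell)k'\|_2\le C$. Since $I-P_\ell$ is an orthogonal projection, the second bound follows. ∎

The next proposition is a localized Gaussian form of the Ajtai–Komlós–Tusnády lower bound. Its proof adapts the truncation argument of Ambrosio et al. (2019).

**Proposition A.3.** *Let $Q$ be an $\ell$-block with $2\le\ell\le n$. Let $Y_Q$ be the maximum of $\langle\phi,\varepsilon_1-\varepsilon_2\rangle$ over all $\phi:G_n\to[-\ell,\ell]$ that vanish outside $Q$ and are $1$-Lipschitz for $d$. Then*
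$$
\mathbb EY_Q\ge c|Q|\sqrt{\log\ell},\qquad\|Y_Q\|_{(2)}\le C\,\mathbb EY_Q.
$$

**Proof.** Choose an $\ell\times\ell$ square in $Q$, label it $\{1,\dots,\ell\}^2$, and regard it for now as a torus. Let $\zeta$ be the restriction of $\varepsilon_1-\varepsilon_2$ to this square, minus its average there. It has the law of an i.i.d. $\mathcal N(0,2s^2)$ array minus its average. The subtracted average is centered and uncorrelated with $\zeta$, hence independent of it.

On the small torus, let $u$ be the zero-mean solution of $\nabla^*\nabla u=\zeta$. Proposition A.2 gives $\theta^2:=\mathbb E|\nabla u(x)|^2\asymp\log\ell$, and Gaussianity gives $\mathbb E|\nabla u(x)|^4\le3\theta^4$. For $t\ge1$, set
$$
\Omega=\{M|\nabla u|\le t\theta\}.
$$
By (F1), $\mathbb E|\Omega^c|\le C\ell^2t^{-4}$. By (F2), $u$ is $C_0t\theta$-Lipschitz on $\Omega$ for an absolute constant $C_0$. Let $\tilde u$ be the largest extension of $u|_\Omega$ with this Lipschitz constant, and take $\tilde u=0$ if $\Omega$ is empty.

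The gradients of $u$ and $\tilde u$ agree outside a set $\Sigma$ with $|\Sigma|\le3|\Omega^c|$. Thus
$$
\langle\tilde u,\zeta\rangle=\langle\nabla\tilde u,\nabla u\rangle\ge\|\nabla u\|_2^2-\sum_{\Sigma}\big(|\nabla u|^2+Ct\theta|\nabla u|\big).
$$
By Cauchy–Schwarz, the expectation is at least $\ell^2\theta^2(1-Ct^{-2}-Ct^{-1})$. Fix $t$ so that the bracket is at least $1/2$.

Let $\phi_0$ be $\tilde u/(C_0t\theta)$ minus its average. It is $1$-Lipschitz on the small torus and bounded by $\ell$. The construction commutes with translations of that torus, so $\mathbb E[\phi_0(x)\zeta(x)]$ does not depend on $x$. Since $\phi_0$ is a function of $\zeta$, every $x$ in the square satisfies
$$
\mathbb E\big[\phi_0(x)(\varepsilon_1-\varepsilon_2)(x)\big]=\mathbb E[\phi_0(x)\zeta(x)]\ge c\theta.
$$

Put $\chi(x)=\ell^{-1}\min\{x_1,x_2,\ell+1-x_1,\ell+1-x_2\}$, and extend $\chi\phi_0$ by zero to $G_n$. Its increments between neighbors are at most $2$, so $\chi\phi_0/3$ is admissible. As $\sum\chi\ge c\ell^2$, the first bound follows.

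Every admissible $\phi$ has $\|\phi\|_2\le2\ell^2$. Hence $Y_Q$ is a $C\ell^2$-Lipschitz function of $(Z_1,Z_2)$. By (F3) its variance is at most $C\ell^4$, which gives the second bound. ∎

### A.2 Proofs of theorems

**Proof of Theorem 3.4.** Let $S,T$ be as in (6). Abbreviate $\mathsf W=\mathsf W(S,T)$ and $\mathsf D=\mathsf W(\mathbb ES,\mathbb ET)$. Note that
$$
S+T=|\mu+\varepsilon_1|+|\nu+\varepsilon_2|,\qquad a/2\le\mathbb E(S+T)\le2a. \tag{10}
$$

*Choice of $A$.* Fix a pixel, and let $y$ be the larger of $|\mu|$ and $|\nu|$ there. For $0<t\le1/4$ and a standard Gaussian $Z$,
$$
\mathbb P(S+T\le ta)\le\mathbb P\big(|y+Z|\le t(1+2y)\big)\le Ct.
$$
The last step holds because the relevant interval for $Z$ has length $2t(1+2y)$ and lies at distance at least $(y/2-1/4)_+$ from zero.

For $0<\delta\le1/8$, set
$$
A=\{S+T\ge\delta a\},\qquad\omega=\Big(2-\frac{S+T}{\delta a}\Big)_+.
$$
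Then $\omega\ge\mathbf 1_{A^c}$ and $\mathbb E\omega\le C\delta$. Fix $\delta=\delta(p)$ so small that $\sum_{B(x,r)}\omega$ has mean at most $\gamma^2r^2/4$ for all $r\ge1$. This sum is a $Cr$-Lipschitz function of $(Z_1,Z_2)$. By (F3),
$$
\mathbb P\big(|B(x,r)\setminus A|>\gamma^2r^2/2\big)\le e^{-cr^2}.
$$
Summing over $r$ gives
$$
\|\rho_A(x)\|_{(q)}\le C\qquad\text{for all $x$ and all }q\ge1. \tag{11}
$$

*Part (i).* The fields $S-\mathbb ES$ and $T-\mathbb ET$ have the same average $m$. Put
$$
H=|\mathcal J(S-\mathbb ES)|+|\mathcal J(T-\mathbb ET)|+n|m|.
$$
For each $x$, the map $\Psi_x(\xi)=M(|\mathcal J\xi|+n|\bar\xi|)(x)$ is a seminorm. For an i.i.d. standard Gaussian array $Z$, the law of $\Psi_x(Z)$ does not depend on $x$. Hence (F1) and Proposition A.2 give, for $q>1$,
$$
\mathbb E\,\Psi_x(Z)^q\le\frac C{n^2}\sum_y\mathbb E\big(|\mathcal JZ(y)|+n|\bar Z|\big)^q\le CL^q.
$$
By Proposition A.1, $\|H(x)\|_{(q)}\le\|MH(x)\|_{(q)}\le CL$. Together with (11) and the definition of $A$, this yields
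$$
\mathbb E\,U(H)\le Cn^2L,\qquad\mathbb E\,V(H)^p\le CL^p\sum_xa(x)^{1-p}=Cn^2\vartheta_1L^p.
$$
Proposition 2.1(b) now gives
$$
\|(\mathsf W-\mathsf D)_+\|_{(p)}\le Cn^{2/p}\big(L^{1/p}+\vartheta_1^{1/p}L\big).
$$
For the other direction, exchange $(S,T)$ with $(\mathbb ES,\mathbb ET)$ and use the whole grid in place of $A$. The function $H$ is unchanged, and (10) gives the same bound for $(\mathsf D-\mathsf W)_+$.

*Part (ii).* Let $\check S,\check T,\check{\mathsf W}$ be obtained by changing the signs of both noises. Then $\check{\mathsf W}$ has the law of $\mathsf W$, and
$$
(S-T)-(\check S-\check T)=2(\varepsilon_1-\varepsilon_2). \tag{12}
$$
By Proposition A.3, any combination $Y$ of the $Y_Q$ with positive deterministic weights satisfies $\|Y\|_{(2)}\le C\,\mathbb EY$. The Paley–Zygmund inequality then gives
$$
\mathbb P(Y\ge\mathbb EY/2)\ge c. \tag{13}
$$

Nonzero distances are at least $1$, so $d\le d^p$. Thus $|\langle\phi,S-T\rangle|\le\mathsf W^p$ for every $1$-Lipschitz $\phi$. Taking $Q=G_n$ and using (12), we get $\mathsf W^p+\check{\mathsf W}^p\ge2Y_{G_n}$. By (13),
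$$
\mathbb E\mathsf W\ge c(n^2L)^{1/p}.
$$
This settles the case $p=1$.

Now let $p>1$ and $2\le\ell\le n$. Put $\lambda=(P_\ell a)^{1-p}$, with value $\lambda_Q$ on the block $Q$. Let $\phi_Q$ attain $Y_Q$, and set $\phi=\sum_Q\lambda_Q\phi_Q$ and $Y=\sum_Q\lambda_QY_Q$. Since $\phi_Q$ vanishes outside $Q$,
$$
|\phi(x)-\phi(y)|\le(\lambda(x)+\lambda(y))\,d(x,y).
$$
Summing against an optimal plan and applying Hölder's inequality gives
$$
|\langle\phi,S-T\rangle|\le2\,\mathsf W\,\Xi^{1/p'},\qquad
\Xi=\big\langle\lambda^{p'},|\mu|+|\nu|+|\varepsilon_1|+|\varepsilon_2|\big\rangle.
$$
The same holds for $(\check S,\check T)$, with the same $\Xi$. By (12), $\mathsf W+\check{\mathsf W}\ge Y/\Xi^{1/p'}$.

We have $\mathbb EY\ge cn^2\vartheta_\ell\sqrt{\log\ell}$ and $\mathbb E\Xi\le2n^2\vartheta_\ell$. By (13) and Markov's inequality, the events $Y\ge\mathbb EY/2$ and $\Xi\le Cn^2\vartheta_\ell$ occur together with probability at least $c$. Hence
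$$
\mathbb E\mathsf W\ge c(n^2\vartheta_\ell)^{1/p}\sqrt{\log\ell}.
$$
Averaging the two lower bounds proves (ii).

*Part (iii).* Take $(f,g)$ from Proposition 2.1(a), and let $S',T'$ come from another value $\mathbf Z'$ of $\mathbf Z=(Z_1,Z_2)$. The differences $S-S'$ and $T-T'$ have equal mass, so
$$
\mathsf W^p-\mathsf W(S',T')^p\le\langle f-\bar f,S-S'\rangle-\langle g-\bar f,T-T'\rangle.
$$
The Sobolev inequality in (F2), together with $n|\bar g-\bar f|\le\|g-f\|_1/n$, gives
$$
\|f-\bar f\|_2+\|g-\bar f\|_2\le C\|\Lambda\|_1.
$$
The difference of costs is therefore at most $C\|\Lambda\|_1|\mathbf Z-\mathbf Z'|$. Since $\Lambda\le Cn^{p-1}$, the cost $\mathsf W^p$ is Lipschitz in $\mathbf Z$. By Proposition 2.1(a) with $H=1$, its gradient has norm at most
$$
C\|\Lambda\|_1\le C\sum_x\rho_A(x)^{p-1}+C\,\mathsf W^{p-1}n^{2/p}
$$
almost everywhere. Consequently $F=(\mathsf W^p+n^2)^{1/p}$ is Lipschitz and satisfies
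$$
|F'|\le Cn^{2/p}\Big(1+n^{-2}\sum_x\rho_A(x)^{p-1}\Big).
$$
By (F3) and (11), $\|F-\mathbb EF\|_{(q)}\le Cn^{2/p}$. As $|F-\mathsf W|\le n^{2/p}$, part (iii) follows. ∎

**Proof of Theorem 3.2.** Take $\nu=\mu$ in Theorem 3.4(i) and (ii). Then $D=0$. ∎

**Proof of Theorem 3.3.** Put $\alpha=\sqrt{2/\pi}$. Fix $0<\eta\le1/20$ and $t\in\{\alpha-3\eta,\alpha+3\eta\}$. In this proof, constants may also depend on $\eta$. Let $\ell=\lceil\log n\rceil$ and $P=P_\ell$.

Let $(S,T)$ be the pair (6) for some image $\mu=\nu$, with a deterministic constant $m\ge0$ added to both measures. Then
$$
S-T=\varepsilon_1-\varepsilon_2,\qquad w:=\mathbb ES=\mathbb ET=\mathbb E|\mu+\varepsilon_1|+m\ge\alpha.
$$
The estimates in Steps 1–3 are uniform in $\mu$ and $m$.

*Step 1: a reference matching problem.* Take two independent sequences of i.i.d. uniform points on the torus. Move each point to its nearest pixel and give it mass $1/t$. Let $\tilde S,\tilde T$ be formed by the first $N=\lfloor t^2n^2\rfloor$ points of the two sequences. The rounding changes $\mathsf W$ by at most $Cn^{2/p}$, so (5) gives
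$$
\mathbb E\,\mathsf W(\tilde S,\tilde T)^p=(1+o(1))\,\kappa_p\pi^{-p/2}t^{1-p}\,n^2L^p. \tag{14}
$$
For every deterministic $k$ and every $q\ge2$, Proposition A.1 and (F4) give
$$
\|\langle k,S-w\rangle\|_{(q)}+\|\langle k,\tilde S-\mathbb E\tilde S\rangle\|_{(q)}\le C\|k\|_2, \tag{15}
$$
and likewise for $T$ and $\tilde T$. Here we used $\|k\|_q\le\|k\|_2$.

Call a random image $\xi$ *negligible* if $\max_x\||\mathcal J\xi(x)|\|_{(p)}=o(L)$. The operator $P$ is symmetric and $\mathbb E\tilde S$ is constant. So (15) and Proposition A.2 show that
$$
(I-P)(S-w),\quad(I-P)(T-w),\quad(I-P)\tilde S,\quad(I-P)\tilde T \tag{16}
$$
are negligible.

*Step 2: a coupling.* We couple the two models so that
$$
P\big[(S-T)-(\tilde S-\tilde T)\big] \tag{17}
$$
is also negligible.

Let $N_1,N_2$ be independent Poisson variables of mean $t^2n^2$, independent of the point sequences. Form $S^\circ,T^\circ$ from the first $N_1$ and $N_2$ points, respectively. The entries of $\xi^\circ=S^\circ-T^\circ$ are i.i.d. with mean zero and variance $2$, and their law does not depend on $n$. The same is true of $\xi=Z_1-Z_2$.

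By the central limit theorem and the equality of second moments, the quantile coupling of the sums over a block $Q$ satisfies
$$
\mathbb E\big(\xi(Q)-\xi^\circ(Q)\big)^2=o(|Q|),
$$
uniformly over blocks. Use these couplings independently on all blocks. Then sample each full model from its conditional law given its block sums.

Let $k=Pk_{x,i}$. It is constant on blocks, sums to zero, and has $\|k\|_2\le CL$. We decompose
$$
\langle k,(S-T)-(\tilde S-\tilde T)\rangle=(s-1)\langle k,\xi\rangle+\langle k,\xi-\xi^\circ\rangle+\langle k,S^\circ-\tilde S\rangle-\langle k,T^\circ-\tilde T\rangle.
$$
The first term has second moment $o(L^2)$ because $s\to1$. So does the second, by independence across blocks. Given $N_1$, the third is a sum of $|N_1-N|$ independent centered terms of variance $\|k\|_2^2/(tn)^2$. Since $\mathbb E|N_1-N|\le Cn$, its second moment is $O(L^2/n)$. The fourth term is treated in the same way.

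The left side thus has second moment $o(L^2)$. By (15), its $\|\cdot\|_{(2p)}$ norm is $O(L)$. Interpolation shows that (17) is negligible.

*Step 3: comparison.* Let $\mathcal E$ be the event that, at every pixel,
$$
|P(S-w)|\le\eta,\qquad|P\tilde S-t|\le\eta,\qquad|P\tilde T-t|\le\eta.
$$
Gaussian concentration and the binomial Chernoff bound give $\mathbb P(\mathcal E^c)\le Cn^2e^{-c\ell^2}$. This decays faster than every power of $n$. Moreover, $\mathsf W(S,T)^p\le n^p\|\varepsilon_1-\varepsilon_2\|_1$ by (3), and $\mathsf W(\tilde S,\tilde T)^p\le n^pN/t$. So $\mathcal E^c$ contributes $o(1)$ to both expected costs.

Define
$$
S^\sharp=w+P(S-w),\qquad T^\sharp=S^\sharp-P(\tilde S-\tilde T).
$$
Then
$$
S-S^\sharp=(I-P)(S-w),\qquad T-T^\sharp=(I-P)(T-w)-P\big[(S-T)-(\tilde S-\tilde T)\big].
$$
By (16) and (17), the four differences $S-S^\sharp$, $T-T^\sharp$, $\tilde S-P\tilde S$ and $\tilde T-P\tilde T$ are negligible. Each sums to zero. On $\mathcal E$, the measures $S^\sharp,T^\sharp,P\tilde S,P\tilde T$ are at least $1/2$ everywhere. Proposition 2.1(c) and the triangle inequality for nonnegative measures therefore give
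$$
\begin{aligned}
\big\|\mathbf 1_{\mathcal E}\big(\mathsf W(S,T)-\mathsf W(S^\sharp,T^\sharp)\big)\big\|_{(p)}&=o(n^{2/p}L),\\
\big\|\mathbf 1_{\mathcal E}\big(\mathsf W(\tilde S,\tilde T)-\mathsf W(P\tilde S,P\tilde T)\big)\big\|_{(p)}&=o(n^{2/p}L).
\end{aligned} \tag{18}
$$
On $\mathcal E$ we also have, at every pixel,
$$
S^\sharp-P\tilde S=T^\sharp-P\tilde T\in[\,w-t-2\eta,\ w-t+2\eta\,]. \tag{19}
$$

*Step 4: the upper bound.* Take $\mu=\mu_n$, $m=0$ and $t=\alpha-3\eta$. The common difference in (19) is nonnegative. By (3), $\mathsf W(S^\sharp,T^\sharp)\le\mathsf W(P\tilde S,P\tilde T)$ on $\mathcal E$. Combining (14) with (18) and letting $\eta\to0$ gives
$$
\limsup_n\mathbb EX_n^p\le\kappa_p\pi^{-p/2}\alpha^{1-p}=K_p^p.
$$

*Step 5: the lower bound.* Let $(S_n,T_n)$ be the pair (6) for $\mu=\nu=\mu_n$. Let $(S_0,T_0)$ be the pair for the zero image with the same noise. These pairs have the same difference, and $S_n+T_n\le S_0+T_0+2|\mu_n|$. So (3) gives
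$$
\mathsf W(S_n,T_n)\ge\mathsf W(S_0+|\mu_n|,T_0+|\mu_n|).
$$
The map $b\mapsto\mathbb E\,\mathsf W(S_0+b,T_0+b)^p$ is convex and invariant under translations of the grid. Averaging over all translates of $|\mu_n|$ yields
$$
\mathbb E\,\mathsf W(S_n,T_n)^p\ge\mathbb E\,\mathsf W(S_0+m,T_0+m)^p,\qquad m=\|\mu_n\|_1/n^2.
$$

By hypothesis, $m\le\eta$ for large $n$. Apply Steps 1–3 with $\mu=0$, this $m$, and $t=\alpha+3\eta$. Now $w=\alpha+m$, so the difference in (19) is nonpositive. By (3), $\mathsf W(S^\sharp,T^\sharp)\ge\mathsf W(P\tilde S,P\tilde T)$ on $\mathcal E$. As in Step 4, we obtain $\liminf_n\mathbb EX_n^p\ge K_p^p$.

Thus $\|X_n\|_{(p)}\to K_p$. Theorem 3.4(iii) gives $\|X_n-\mathbb EX_n\|_{(q)}\le C/L$ for every $q$, and the claimed convergence follows. ∎

**Proof of Theorem 3.5.** Let $h_0=\min\{\|J\|_p:\nabla^*J=\mu-\nu\}$. With $\mathsf W$ and $\mathsf D$ as in the proof of Theorem 3.4, we must compare $\mathbb E\mathsf W$ with $h_0+n^{2/p}L$.

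We have $\mathbb ES-\mathbb ET=\mu-\nu$. By (10) and Proposition 2.1(c), $\mathsf D\le C(n^{2/p}+h_0)$. Theorem 3.4(i) then gives the upper bound.

Suppose now that $|\mu|,|\nu|\le1$, so that $\mathbb E(S+T)\le6$. Sum the pointwise inequality in (F2) against an optimal plan between $\mathbb ES$ and $\mathbb ET$. By Hölder's inequality and (F1), every $\phi$ satisfies
$$
\langle\phi,\mu-\nu\rangle\le C\,\mathsf D\,\big\langle(M|\nabla\phi|)^{p'},\mathbb E(S+T)\big\rangle^{1/p'}\le C\,\mathsf D\,\|\nabla\phi\|_{p'}.
$$
By duality, $h_0=\max\{\langle\phi,\mu-\nu\rangle:\|\nabla\phi\|_{p'}\le1\}$, so $h_0\le C\mathsf D$. Theorem 3.4(i) gives $\mathsf D\le\mathbb E\mathsf W+Cn^{2/p}L$. Since $\vartheta_n\ge3^{1-p}$, Theorem 3.4(ii) gives $n^{2/p}L\le C\,\mathbb E\mathsf W$. These three bounds prove the reverse inequality. ∎

**Proof of Theorem 3.6.** We return to general $\sigma$ and to distances on the unit torus. Write $W=W_p^\pm(\mu+\varepsilon_1,\nu+\varepsilon_2)$.

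*The upper bound.* By (3), $D\le W_p(\mu,\nu)$. Theorem 3.4(i) therefore gives $\mathbb EW-W_p(\mu,\nu)\le C\tau L$. By Section 4.1, this order is attained when $\mu=\nu$ is a point mass.

*The lower bound.* By (9), rescaled to the unit torus, $(\mu,\nu)$ has optimal potentials with $0\le g-f\le1$. Testing $(\mu+b,\nu+b)$ against them gives
$$
D^p\ge W_p(\mu,\nu)^p-\|b\|_1\ge W_p(\mu,\nu)^p-n^2\sigma,
$$
because $2\psi(0)<1$. Also, $\tau L=(n^2\sigma)^{1/p}L/n\le(n^2\sigma)^{1/p}$. By Theorem 3.4(i),
$$
\mathbb EW-W_p(\mu,\nu)\ge-C(n^2\sigma)^{1/p}.
$$
The left side is also at least $-1$, since $W_p(\mu,\nu)\le1$.

*Sharpness of the lower bound.* Let $n\ge4$. Let $u_0$ and $u_1$ be the uniform probability measures on the pixels whose first coordinate lies in $[0,1/4)$ and $[1/2,3/4)$, respectively. For a small $\beta>0$, put $m=\min\{1,\beta n^2\sigma\}$ and
$$
\mu=(1-m)\delta_0+mu_1,\qquad\nu=(1-m)\delta_0+mu_0.
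$$
The mass $mu_1$ must travel a distance of at least $1/4$, so $W_p(\mu,\nu)\ge m^{1/p}/4$.

Each row of $\mu-\nu$ sums to zero. Partial sums along the rows give a field $J$ with $\nabla^*J=\mu-\nu$ and $|J|\le m/n$. Hence $\|\mu-\nu\|_{-1,p}\le m$, and Theorem 3.5 yields
$$
\mathbb EW\le C\beta^{1-1/p}m^{1/p}+C\tau L.
$$
Choose $\beta=\beta(p)$ so that the first term is at most $m^{1/p}/16$. If $m<1$, the second term equals $C(m/\beta)^{1/p}L/n$, which is at most $m^{1/p}/16$ for $n\ge n_0$. If $m=1$, it is at most $1/16$ when $\tau L\le c_0$ and $c_0$ is small enough. In both cases,
$$
\mathbb EW-W_p(\mu,\nu)\le-\frac{m^{1/p}}8\le-c\min\{1,n^2\sigma\}^{1/p}.\qquad∎
$$
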